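# A TIGHT TRADEOFF BETWEEN DEPTH AND TIME SCALES FOR HIERARCHICAL INTERACTIONS IN NONLINEAR STATE-SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Norm-constrained deep state-space models (SSMs) can represent balanced-tree parity targets by holding the whole input in their state. We ask what the transition spectrum must look like when the state is small. A model has $k$ *time scales* if the positive, finite decay rates of its eigenvalues take $k$ values up to factors of two. First, we prove an error lower bound in terms of $k$ that holds for every nonlinear width and for arbitrary transition matrices. Second, we match it with hidden dimension eight. Third, we deduce that at fixed hidden dimension, the least depth reaching mean-squared error $\varepsilon\in[0,1)$ on sequences of length $n$ is
$$\Theta\Big(\sqrt{k+1}\;n^{\frac{1-\varepsilon}{2k+3}}+\log n\Big),$$
uniformly over $0\le k\le\log n$. Exact representation therefore takes depth $\Theta(n^{1/3})$ without decaying modes, $\Theta(n^{1/5})$ with one time scale and $\Theta(n^{1/7})$ with two. For exact representation at logarithmic depth, $(1+o(1))\log n/\log\log n$ time scales are necessary and sufficient.

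## 1 INTRODUCTION

A deep SSM alternates linear recurrences with pointwise nonlinear maps. In practice, the recurrences are given many different decay rates (Gu et al., 2021; Smith et al., 2023; Sun et al., 2023). For one linear layer the reason is clear, since its kernel is built from those exponentials. A deep nonlinear model has more options: it can run a clock, gate its inputs and pack many bits into one coordinate. Does such a model still need many time scales? If only a few are available, how much depth makes up for the missing ones?

The dyadic parity targets of Anonymous (2026) are well suited to this question, because they put equal energy on interactions of each duration $2,4,\dots,n$. Under norm constraints, that paper shows that constant depth fails on these targets and logarithmic depth succeeds. Its constructions have hidden dimension at least $n-1$, and all their eigenvalues have modulus zero or one. They never reuse memory, so decay plays no part in them.

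We show that with a small state, decay determines the required depth. Memory must then be reused. A layer cannot cancel its old contents by nonlinear feedback, because its nonlinear input comes only from the layers below. Space is freed only as fast as the linear dynamics contract. Fast contraction loses a bit before it is needed, while slow contraction frees too little space.

Our results are the following.

**Lower Bound for Few Time Scales:** At fixed hidden dimension and depth $L\ge\log n$, each time scale accounts for at most $2\log L+O(1)$ levels of the target. This holds in real arithmetic and allows complex, defective and unstable transition matrices.

**Matching Upper Bound:** A model of hidden dimension eight and polynomial nonlinear width attains the lower bound up to $O(k+1)$ levels.

**Optimal Depth:** The two bounds determine the least depth up to constant factors, for every fixed accuracy and every number of time scales.

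## 2 RELATED WORK

**Depth Separation.** Ren et al. (2026) separated constant from logarithmic depth for feedforward networks on hierarchical parities. Anonymous (2026) extended this to SSMs, and we use that paper's model, targets and assumptions. Zubić et al. (2026) proved lower bounds for finite-precision multilayer SSMs through communication complexity. For our targets, the inputs before any cut can be summarized in $O(\log n)$ bits: one parity per level and a running total. Counting the bits that cross a cut therefore cannot give our polynomial bounds.

**Time Scales.** Cao (2026) showed the benefit of geometrically spaced decay rates for linear recurrences. Song (2026) determined how many linear modes are needed to forecast a process with algebraic memory. These results concern the approximation of linear kernels. We know of no earlier tight tradeoff between time scales and depth for nonlinear SSMs.

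**Forgetting and Bit Extraction.** MacKay et al. (2018) argued that reversible recurrent networks exhaust their memory because they cannot forget. Nayak (1999) used entropy accumulation to prove lower bounds for quantum automata. Our lower bound combines this idea with the volume counting behind data-rate theorems (Tatikonda & Mitter, 2004) and with exponential dichotomies (Coppel, 1978). Our construction uses gapped digit encodings (Siegelmann & Sontag, 1995) and bit extraction (Bartlett et al., 2019; Vardi et al., 2022).

## 3 PROBLEM FORMULATION

Throughout, $n=2^q$ with $q\ge1$, and the input $x$ is uniform on $\{-1,+1\}^n$. We write $\log$ for the base-two logarithm. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix or the $L^2$ norm of a function.

### 3.1 Deep Nonlinear State-Space Models

A model of depth $L$, hidden dimension $m$ and nonlinear width $d$ starts from $h_\ell(0)=0\in\mathbb R^m$ and computes
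$$h_\ell(t)=A_\ell h_\ell(t-1)+W_\ell u_\ell(t)+c_\ell,\qquad 1\le \ell\le L.$$
Here $u_1(t)=x(t)$ and $c_1=0$. For $\ell\ge2$,
$$u_\ell(t)=\sigma_\ell\big(U_\ell h_{\ell-1}(t)+b_\ell\big)\in\mathbb R^d .$$
Activations act coordinatewise, and the output is $Y(x)=v_g^\top\sigma_g(U_gh_L(n)+b_g)+c_g$. In the notation of Anonymous (2026), $W_1=B_1$, $W_\ell=B_\ell V_\ell$ and $v_g=V_g^\top C$.

### 3.2 Hierarchical Target Class

Write $\chi_S(x)=\prod_{i\in S}x(i)$ and $\widehat Y(S)=\mathbb E[Y\chi_S]$. The *blocks of level $r$* are $I_{r,j}=\{(j-1)2^r+1,\dots,j2^r\}$, for $1\le r\le q$ and $1\le j\le n/2^r$. The class $\mathcal F_n$ consists of the functions
$$F=\sum_{\text{blocks }I}a_I\chi_I,\qquad a_I=\pm\sqrt{\frac{|I|}{qn}},$$
with arbitrary signs. Each level has squared norm $1/q$, so $\|F\|=1$.

## 4 TIME-SCALE SEPARATION

### 4.1 Assumptions and Notations

Fix $K,M\ge1$. We call a model *admissible* if it satisfies the four assumptions of Anonymous (2026).

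**Assumption A1:** $\|[A_1^{t-1}W_1\ \cdots\ W_1]\|\le K$ for $1\le t\le n$.

**Assumption A2:** $\sum_{j=0}^{n-1}\|A_\ell^jW_\ell\|\le K$ and $\|U_\ell\|\le K$ for $\ell\ge2$.

**Assumption A3:** $\|U_g\|\le K$ and $\|v_g\|\le K$.

**Assumption A4:** Each activation is $C^2$, with $|\sigma'|\le M$ and $|\sigma''|\le M$.

An eigenvalue $\mu$ with $0<|\mu|<1$ has *decay rate* $\ln(1/|\mu|)$. Let $\Lambda$ be the multiset of decay rates of $A_1,\dots,A_L$, counted with algebraic multiplicity. The model has **at most $k$ time scales** if $\Lambda$ is covered by $k$ intervals of the form $[\lambda,2\lambda]$. These intervals may depend on $n$ and on the target. Phases, zero eigenvalues and eigenvalues of modulus at least one are unrestricted.

Both of our bounds are expressed through
$$\Phi_k(z)=(2k+3)\log z-(k+1)\log(k+1).$$

### 4.2 Lower Bound for Few Time Scales

**Theorem 1 (Error lower bound).** *There is a constant $C=C(K,M)$ with the following property. Let $F\in\mathcal F_n$ and $0\le k\le q$. Every admissible model of depth $L$, hidden dimension $m$ and any width, with at most $k$ time scales, satisfies*
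$$\|F-Y\|^2\ \ge\ 1-\frac{\Phi_k(p)+C(k+1)}{q},\qquad p=m^2(L+q).$$

Appendix A.1 contains the proof. It uses only the Lipschitz bound in A4, so the theorem also covers ReLU. It shows, for instance, that a model whose depth and hidden dimension are both polylogarithmic needs $\Omega(\log n/\log\log n)$ time scales to reach any fixed error below one.

The form of $\Phi_k$ has a simple interpretation for fixed $m$ and $L\ge q$. The norm budget gives each coordinate about $L$ usable bits. Zero eigenvalues provide a delay line of length about $L$, which handles the lowest $\log L$ levels. Non-decaying modes provide about $L^2$ bits that can be written once, which handles the highest $2\log L$ levels.

A coordinate with decay rate $\lambda$ keeps a bit for about $L/\lambda$ steps and frees about $\lambda$ bits per step. Hence $D$ such coordinates handle the durations between $1/(D\lambda)$ and $L/\lambda$, which span $\log(LD)$ levels. Dividing the coordinates evenly among the time scales gives $\Phi_k(L)$ levels, up to $O(k+1)$.

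### 4.3 Upper Bound with Constant Hidden Dimension

**Theorem 2 (Matching construction).** *There is an absolute constant $C$ with the following property. Let $F\in\mathcal F_n$, $0\le k\le q$ and $L\ge Cq$. Some model of depth at most $L$, with $m=8$, $d=O(n^3)$ and at most $k$ time scales, is admissible for $K=3$, $M=1$ and satisfies*
$$\|F-Y\|^2\ \le\ \max\Big\{0,\ 1-\frac{\Phi_k(L)-C(k+1)}{q}\Big\}.$$

The construction is given in Appendix A.2. It computes a set of levels exactly and omits the others. Each decay rate is tuned so that, over one time window, old digits move just far enough down to make room for new ones.

### 4.4 Optimal Depth

Let $L^*(F,k,\varepsilon)$ be the least depth of an admissible model with hidden dimension $m$, at most $k$ time scales and $\|F-Y\|^2\le\varepsilon$.

**Theorem 3 (Depth versus time scales).** *Fix $m\ge8$, $K\ge3$, $M\ge1$ and $\varepsilon\in[0,1)$. Uniformly over $n$, $F\in\mathcal F_n$ and $0\le k\le \log n$,*
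$$L^*(F,k,\varepsilon)=\Theta\Big(\sqrt{k+1}\;n^{\frac{1-\varepsilon}{2k+3}}+\log n\Big).$$
*With no restriction on $k$, the least depth is $\Theta(\log n)$. For every sufficiently large constant $C$, the least $k$ with $L^*(F,k,\varepsilon)\le C\log n$ is $(1-\varepsilon+o(1))\log n/\log\log n$.*

The proof is in Appendix A.3. For fixed $k$, one more time scale reduces the depth by a polynomial factor. With enough time scales, the dyadic targets are represented exactly at logarithmic depth with hidden dimension eight, compared with $2n-1$ in Anonymous (2026).

## 5 CONCLUSION

We determined how depth trades against the number of time scales in small-state nonlinear SSMs on dyadic parity targets. Clocks, gating and unlimited nonlinear width do not remove the need for a widely spread spectrum. Forbidding decay raises the required depth exponentially.

The bounds match for fixed hidden dimension, and we do not claim that the factor $m^2$ in Theorem 1 is optimal. The construction uses large biases, stores order $L$ bits in one coordinate and comes with no training guarantee. Input-dependent transitions and trees with permuted leaves are not covered.

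## A DETAILED PROOFS

### A.1 Proof of Theorem 1

**Proof strategy.** For each level, we split the spectrum into slow and fast parts. After a tiny random perturbation, the terminal slow state carries limited information about the input. Together with the inputs after time $s$, it nearly determines everything the model still remembers well after time $s$. The model therefore cannot remember the first bit of many blocks for long enough to compute their parities.

In this subsection, constants depend only on $K$ and $M$. Put $G_{\ell,j}=A_\ell^jW_\ell$ for $j\ge0$ and $G_{\ell,j}=0$ for $j<0$. By A1 and A2,
$$\sum_{j<n}\|G_{\ell,j}\|\le K_\ell,\qquad K_1=nK,\quad K_\ell=K\ \ (\ell\ge2).$$

A *perturbed run* feeds $u_\ell(t)+\eta_\ell(t)$ to $W_\ell$ in place of $u_\ell(t)$. For two such runs, let $e_\ell(t)$ be the difference of their states and $w_\ell(t)$ the difference of the vectors fed to $W_\ell$. Then
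$$e_\ell(t)=\sum_{t'=1}^nG_{\ell,t-t'}w_\ell(t'),\qquad \|w_{\ell+1}(t)\|\le MK\|e_\ell(t)\|+\|\eta_{\ell+1}(t)-\eta'_{\ell+1}(t)\|.\tag{1}$$
The readout is $MK^2$-Lipschitz. Iterating (1) gives a number $\Gamma=2^{O(L+q)}\ge1$ with two properties:

- In any two runs with all $\|\eta_\ell(t)\|\le1$, the vectors $u_\ell(t)$ differ by at most $\Gamma$.
- Perturbations with all $\|\eta_\ell(t)\|\le\delta$ change the output by at most $\Gamma\delta$.

**Lemma 4 (Spectral splitting).** *Let $T\ge1$ be an integer with $mT\le n$. There is a number $\rho>0$ with $2\le\rho^{-T}\le4$, not the modulus of any eigenvalue, for which the following holds. Call $\mu$ slow if $|\mu|>\rho$, and let $\Pi_\ell$ be the spectral projection of $A_\ell$ onto its slow eigenvalues. Set*
$$H_{\ell,j}=G_{\ell,j}-A_\ell^j\Pi_\ell W_\ell\qquad(j\in\mathbb Z),$$
*where negative powers are taken on the range of $\Pi_\ell$. Then there are $\gamma_\ell\ge1$ such that*
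$$\sum_{j\in\mathbb Z}\rho^{-j}\|H_{\ell,j}\|\le\gamma_\ell K_\ell,\qquad \prod_{\ell=1}^L\gamma_\ell\le(64e)^{mL}.$$

*Proof.* **Step 1: Choosing the threshold.** For $R\in[2,4]$ and $y\ge0$, let
$$\varphi(R,y)=\max\Big\{1,\frac{\max(1,y)}{|1-Ry|}\Big\}.$$
If $y\le1/8$ or $y\ge1$, then $\varphi\le2$. Otherwise $\varphi\le8\max\{1,|R-1/y|^{-1}\}$. In both cases, the average of $\ln\varphi(R,y)$ over $R\in[2,4]$ is at most $\ln8+1$. Hence some $R$ satisfies
$$\prod_\mu\varphi(R,|\mu|^T)\le(8e)^{mL},$$
where the product runs over all $mL$ eigenvalues. Set $\rho=R^{-1/T}$. Since the product is finite, no eigenvalue has modulus $\rho$.

**Step 2: Bounding the kernel.** Fix a layer and drop its index. Let $\mu_1,\dots,\mu_m$ be its eigenvalues and put $y_i=|\mu_i|^T$. For a two-sided matrix sequence $N$, define
$$|N|_\rho=\sum_j\rho^{-j}\|N_j\|,\qquad(\mathcal D_iN)_j=N_j-\mu_i^TN_{j-T},\qquad\mathcal D=\mathcal D_1\cdots\mathcal D_m.$$
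The sequence $H$ involves only fast eigenvalues for $j\ge0$ and only slow ones for $j<0$, so $|H|_\rho<\infty$. A shift by $T$ multiplies $|\cdot|_\rho$ by $R$. The reverse triangle inequality, applied $m$ times, gives
$$|\mathcal DH|_\rho\ge|H|_\rho\prod_i|1-Ry_i|.$$

By the Cayley–Hamilton theorem for the power $A^T$, the operator $\mathcal D$ annihilates $(A^j\Pi W)_{j\in\mathbb Z}$. Thus $\mathcal DH=\mathcal DG$. For the same reason, $(\mathcal DG)_j=0$ unless $0\le j<mT$. These remaining terms involve only $G_0,\dots,G_{n-1}$, so
$$|\mathcal DG|_\rho\le R^mK_\ell\prod_i(1+y_i)\le8^mK_\ell\prod_i\max(1,y_i).$$
The lemma follows with $\gamma_\ell=8^m\prod_i\varphi(R,y_i)$. □

Let $P_t$ be the orthogonal projection onto the span of the characters $\chi_S$ with $\max S=t$.

**Lemma 5 (Forgetting inequality).** *There are constants $C_0,C$ such that the following holds for every level $r$ with $2^r\ge C_0p$. The level-$r$ blocks $I$ with $\min I>n/q$ can be assigned numbers $\beta_I\in[0,1]$ satisfying*
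$$|\widehat Y(I)|\le\beta_I\|P_{\max I}Y\|+n^{-2},\qquad \sum_I\beta_I^2\le C\Big(p^2+mn\sum_{\lambda\in\Lambda:\ \lambda2^r\le C_0p}\lambda\Big).$$

*Proof.* The constant $C_0\ge4$ is fixed in Step 3. Put $\tau=2^{r-1}$ and apply Lemma 4 with $T=\lfloor2^{r+2}/(C_0p)\rfloor$. This is allowed because $T\ge1$ and $mT\le n$. We have $\rho^\tau\le2^{-C_0p/8}$, and every decay rate of a slow eigenvalue satisfies
$$\lambda<\frac{\ln4}{T}\le \frac{C_0p}{2^r}.$$

Let $\Delta=\lfloor n/(mq)\rfloor$ and $n_0=m\Delta\le n/q$. Since $n\ge p\ge mq$, we have $\Delta\ge n/(2mq)$.

**Step 1: Early perturbations reach the relevant slow directions.** Fix a layer and drop its index. Let $Z$ be the image of the Euclidean unit ball under the map
$$(\eta(1),\dots,\eta(n_0))\mapsto\sum_{t\le n_0}A^{n-t}\Pi W\eta(t).\tag{2}$$
Then $Z$ is a centered ellipsoid of dimension at most $m$. For $n-n_0\le j<n$ and every vector $u$, we have $A^j\Pi Wu\in\|u\|Z$.

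Cayley–Hamilton gives $\prod_{\mu\text{ slow}}(\mathrm{Id}-\mu^{-\Delta}A^\Delta)\Pi=0$. Expanding this product writes $A^j\Pi$ as a real combination of $A^{j+\Delta}\Pi,\dots,A^{j+m\Delta}\Pi$. The absolute values of the coefficients sum to at most $\kappa_0=\prod_{\mu\text{ slow}}(1+|\mu|^{-\Delta})$.

Apply this identity to every exponent below $n-n_0$, and repeat. Exponents stay below $n$, and after at most $n/\Delta$ rounds they all lie in $[n-n_0,n)$. With $\kappa=\kappa_0^{n/\Delta}$, we obtain
$$A^j\Pi Wu\in\kappa\|u\|Z\quad(0\le j<n),\qquad\ln\kappa\le2m^2q+n\sum\lambda.\tag{3}$$
The last sum runs over the decay rates of this layer's slow eigenvalues.

**Step 2: The slow state carries limited information.** Let $\delta=1/(4n^2\Gamma)$. Draw $v_\ell$ uniformly from $\delta Z_\ell$, independently across layers and independently of $x$. Let $\eta_\ell$ be the minimum-norm preimage of $v_\ell$ under (2), extended by zero after time $n_0$. Then $\|\eta_\ell(t)\|\le\delta$.

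In the resulting perturbed run, set $\xi_\ell=\Pi_\ell h_\ell(n)$ and $\xi=(\xi_1,\dots,\xi_L)$. If $u^\circ_\ell$ comes from one fixed unperturbed run, then
$$\xi_\ell=\text{constant}+v_\ell+\sum_{t=1}^nA_\ell^{n-t}\Pi_\ell W_\ell\big(u_\ell(t)-u_\ell^\circ(t)\big).$$
The sum depends only on $(x,v_{<\ell})$, and by (3) it lies in $n\Gamma\kappa_\ell Z_\ell$. Thus $\xi_\ell$ lies in a fixed translate of $(\delta+n\Gamma\kappa_\ell)Z_\ell$. Given $(x,v_{<\ell})$, it is uniform on a translate of $\delta Z_\ell$.

Write $\mathsf I$ for mutual information in nats. Comparing differential entropies in the span of $Z_\ell$ gives
$$\mathsf I(x,v_{<\ell};\xi_\ell)\le m\ln(1+n\Gamma\kappa_\ell/\delta).$$
This also holds when $Z_\ell=\{0\}$, since $\xi_\ell$ is then constant. Because $\xi_{<\ell}$ is a function of $(x,v_{<\ell})$, the chain rule and (3) yield
$$\mathsf I(x;\xi)\le\sum_\ell\mathsf I(x,v_{<\ell};\xi_\ell)\le Cp^2+mn\sum_{\lambda\in\Lambda:\ \lambda2^r\le C_0p}\lambda.$$

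Define $\beta_s=\|\mathbb E[x(s)\mid\xi,x_{>s}]\|$. Independence of the input bits, the chain rule and Pinsker's inequality give
$$\mathsf I(x;\xi)=\sum_s\mathsf I\big(x(s);\xi,x_{>s}\big)\ge\frac12\sum_s\beta_s^2.$$
Taking $\beta_I=\beta_{\min I}$ proves the second inequality of the lemma.

**Step 3: Runs with equal slow states converge.** Fix a level-$r$ block $I=\{s,\dots,s+2\tau-1\}$ with $s>n/q\ge n_0$. Consider two outcomes $(x,v)$ and $(x',v')$ with the same $\xi$ and with $x_{>s}=x'_{>s}$. For every $t$,
$$\sum_{t'=1}^nA_\ell^{t-t'}\Pi_\ell W_\ell w_\ell(t')=A_\ell^{t-n}\Pi_\ell e_\ell(n)=0.$$
Hence the identity in (1) remains true with $H$ in place of $G$.

Use the weighted norm $\|w\|_*=\max_{1\le t\le n}\rho^{s-t}\|w(t)\|$. The inputs and perturbations differ only at times $t\le s$, where the weight is at most one. Lemma 4 and (1) therefore give
$$\|w_1\|_*\le4,\qquad\|e_\ell\|_*\le\gamma_\ell K_\ell\|w_\ell\|_*,\qquad\|w_{\ell+1}\|_*\le MK\|e_\ell\|_*+2.$$
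All these norms are at most $2^{C_1p}$, with $C_1$ independent of $C_0$. Consequently,
$$\|e_\ell(t)\|,\ \|w_\ell(t)\|\le2^{(C_1-C_0/8)p}\qquad(t\ge s+\tau).\tag{4}$$

Now replace the inputs from time $s+\tau$ onward, in both runs, by one arbitrary suffix $z$. Keep the perturbations unchanged. For $t\ge s+\tau$, the new differences satisfy $\bar w_1(t)=0$, $\|\bar w_{\ell+1}(t)\|\le MK\|\bar e_\ell(t)\|$ and
$$\bar e_\ell(t)=e_\ell(t)+\sum_{t'=s+\tau}^tG_{\ell,t-t'}\big(\bar w_\ell(t')-w_\ell(t')\big).$$
By (4) and induction on $\ell$, the two new outputs differ by at most $2^{(C_2-C_0/8)p}$, with $C_2$ independent of $C_0$. Choose $C_0=8(C_2+3)$, so that this is at most $n^{-2}/2$. Removing the perturbations costs at most $2\Gamma\delta=n^{-2}/2$. Therefore
$$|Y(x_{<s+\tau},z)-Y(x'_{<s+\tau},z)|\le n^{-2}\quad\text{for every }z.\tag{5}$$

**Step 4: The Fourier coefficient.** Let $I''$ be the right half of $I$, and let $I'$ be the left half with $s$ removed. Define
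$$\psi(x)=\mathbb E_z\big[Y(x_{<s+\tau},z)\chi_{I''}(z)\big],\qquad\bar\psi=\mathbb E[\psi\mid\xi,x_{>s}].$$
The function $\psi\chi_{I''}$ is the part of $Y$ on the characters $\chi_S$ with $S\cap[s+\tau,n]=I''$. Hence $\|\bar\psi\|\le\|\psi\|\le\|P_{\max I}Y\|$. By (5), $|\psi-\bar\psi|\le n^{-2}$ almost surely. Since $\chi_{I'}\bar\psi$ is a function of $(\xi,x_{>s})$, conditioning and Cauchy–Schwarz give
$$|\widehat Y(I)|=\big|\mathbb E[x(s)\chi_{I'}\psi]\big|\le\beta_s\|\bar\psi\|+n^{-2}.\qquad\square$$

*Proof of Theorem 1.* **Step 1: Counting the levels that can be served.** Partition $\Lambda$ into $k'\le k$ nonempty groups, where group $i$ has $D_i$ elements in $[\lambda_i,2\lambda_i]$. Then $\sum_imD_i\le p$. Call level $r$ *served* if
$$2^r<C_0p,\qquad\text{or}\qquad2^rp^2>n,\qquad\text{or}\qquad\frac1{mD_i}<\lambda_i2^r\le C_0p\ \text{ for some }i.$$
The number of served levels is at most $3\log p+\sum_i\log(pmD_i)+O(k+1)$. By concavity, the sum is at most $k'\log(p^2/k')$, read as zero if $k'=0$. This expression increases with $k'$ up to $k$, because $k\le p-1\le p^2/4$. So at most $\Phi_k(p)+O(k+1)$ levels are served.

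For an unserved level, put $\theta_r=(2^r/n)\sum_I\beta_I^2$. Lemma 5 gives
$$\theta_r\le C\Big(\frac{2^rp^2}{n}+\sum_{i:\ \lambda_i2^r\le C_0p}mD_i\lambda_i2^r\Big).$$
Each term in parentheses is at most one and is proportional to $2^r$. Summing at most $k+1$ geometric series yields
$$\sum_{r\text{ unserved}}\theta_r^{1/3}=O(k+1).\tag{6}$$

Let $\mathcal U$ be the set of blocks $I$ at unserved levels with $\min I>n/q$, and let $F_{\mathcal U}=\sum_{I\in\mathcal U}a_I\chi_I$. The blocks with $\min I\le n/q$ have total energy at most $q^{-1}\sum_r(1/q+2^r/n)\le3/q$. Thus
$$\|F_{\mathcal U}\|^2\ge1-\frac{\Phi_k(p)+O(k+1)}q.\tag{7}$$

**Step 2: The unserved energy is missed.** Define
$$E=Y-F+F_{\mathcal U},\qquad\alpha_t=\sum_{\max I=t}|a_I|,\qquad\alpha'_t=\sum_{I\in\mathcal U,\ \max I=t}|a_I|\beta_I\le\alpha_t.$$
Since $\|P_tY\|\le\alpha_t+\|P_tE\|$, Lemma 5 gives
$$\langle F_{\mathcal U},E\rangle=\langle F_{\mathcal U},Y\rangle\le\sum_t\alpha'_t\big(\alpha_t+\|P_tE\|\big)+\frac1n.$$
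Expand $\|F-Y\|^2=\|F_{\mathcal U}-E\|^2$ and use $\|E\|^2\ge\sum_t\|P_tE\|^2$. Completing the square in each $\|P_tE\|$ gives
$$\|F-Y\|^2\ge\|F_{\mathcal U}\|^2-3\sum_t\alpha_t\alpha'_t-\frac2n.\tag{8}$$

Let $\nu(j)$ be the exponent of the largest power of two dividing $j$. The blocks ending at $t=\max I_{r,j}$ have levels $1,\dots,r+\nu(j)$, so $\alpha_t\le4\cdot2^{\nu(j)/2}|a_{I_{r,j}}|$. Set $\beta_I=0$ outside $\mathcal U$, and let $\mathbb E_j$ average over $1\le j\le n/2^r$. Hölder's inequality and $\beta_I^3\le\beta_I^2$ give
$$\sum_t\alpha_t\alpha'_t\le\frac4q\sum_{r\text{ unserved}}\mathbb E_j\big[\beta_{I_{r,j}}2^{\nu(j)/2}\big]\le\frac4q\sum_{r\text{ unserved}}\theta_r^{1/3}\big(\mathbb E_j2^{3\nu(j)/4}\big)^{2/3}.$$
At most a fraction $2^{-i}$ of the indices have $\nu(j)=i$, so the last expectation is bounded by an absolute constant. By (6), the right side is $O(k+1)/q$. Combining this with (7) and (8) proves the theorem. □

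### A.2 Proof of Theorem 2

**Proof strategy.** We first describe a layered program with time-dependent operations and no norm constraints. We then compile it into a time-homogeneous admissible model. Each signal passes through at most one register, so a single initial amplification pays for all the registers.

*Proof.* Let $\ell_0=cL$ for a small absolute constant $c$. For $C$ large, $\ell_0\ge2q$. Put
$$Q=4n^2,\qquad J=\lceil\ell_0/q\rceil,\qquad r_0=\min\{q,\lfloor\log\ell_0\rfloor\},\qquad r_1=\Big\lfloor\log\frac{\ell_0^2}{k+1}\Big\rfloor\ge1.$$
We compute the lowest $r_0$ levels. Starting from level $q$ and moving down, we also compute $k+1$ *banks* of $r_1$ consecutive levels each, stopping early if no levels remain. The number of computed levels is
$$\min\{q,\ r_0+(k+1)r_1\}\ge\min\{q,\ \Phi_k(L)-O(k+1)\}.$$
Each omitted level contributes $1/q$ to the squared error. It therefore suffices to output the sum of the computed levels exactly.

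**Step 1: Lanes and gates.** The program uses six state coordinates, called *lanes*: a parity lane $\pi$, a delay lane $\pi'$, an auxiliary lane, a register $z$, a decoder $y$ and an output lane $o$. In each layer, a lane receives a sum of $O(1)$ gates, and possibly a copy of its value in the layer below. Lanes that are still needed are copied.

A *gate of order $g\ge1$* returns $f_t(u)$ at time $t$. Its argument $u$ is one lane of the layer below, or the sum $\pi+\pi'$. Each $f_t$ is continuous and piecewise affine, with $O(Q)$ pieces and slopes of magnitude at most $(10Q)^g$. All arguments that occur at time $t$ must be at distance at least $1/10$ from the breakpoints of $f_t$. Gates have order one unless stated otherwise.

Only two kinds of recurrence are used. The register receives gates only and has a self-coefficient in $[0,1]$. A *delay layer* copies $\pi'$ into the auxiliary lane, from which a nilpotent transition moves it into $\pi'$ one time step later.

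**Step 2: Prefix parities.** The first layer holds $x(t)$. The next accumulates $z(t)=z(t-1)+(1-x(t))/2$. The next writes $\pi(t)=z(t)\bmod2$ into both $\pi$ and $\pi'$, using gates that are constant within distance $1/4$ of each integer in $[0,n]$. One delay layer then gives $\pi'(t)=\pi(t-1)$, where $\pi(t)=0$ for $t\le0$. For every block,
$$\chi_{\{s,\dots,t\}}(x)=(-1)^{\pi(s-1)+\pi(t)}.\tag{9}$$

**Step 3: Writing a bank.** Let $\Delta$ be the largest block length in the bank, and divide time into windows $(t_0,t_0+\Delta]$ with $\Delta\mid t_0$. Each window contains fewer than $2^{r_1}$ blocks of the bank. List them by increasing right endpoint, in the same way in every window.

Give each block $\{s,\dots,t\}$ two binary positions. One receives $\pi(s-1)$ at time $s$, and the other receives $\pi(t)$ at time $t$. Group $q$ consecutive blocks into a *word*, which is an integer in $[0,Q/4)$. Assign each run of $J$ consecutive words to one register, and place each register in its own layer. The bank uses at most $2^{r_1}/(Jq)+1$ registers.

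Fix a register with words $d_0,\dots,d_{J-1}$, taken to be zero at the start of each window. At time $t$, the number $\sum_{i<J}d_iQ^{-i}$ increases by $\omega_t\pi(t)+\omega'_t\pi'(t)$, for input-independent coefficients $\omega_t,\omega'_t\in[0,Q]$. With $a=Q^{-J/\Delta}$, use the recurrence
$$z(t)=a\,z(t-1)+a^{t-t_0}\big(\omega_t\pi(t)+\omega'_t\pi'(t)\big).$$
Then $a^{t_0-t}z(t)=\sum_{i<J}d_iQ^{-i}+z(t_0)$. Since $a^\Delta=Q^{-J}$, induction over windows gives a finite expansion
$$a^{t_0-t}z(t)=\sum_{i\ge0}d_iQ^{-i},\qquad d_i\in\{0,\dots,Q/4-1\}.\tag{10}$$
Its first $J$ digits are the current words, and its later digits come from earlier windows.

The top bank has only one window, so (10) also holds there with $a=1$. We use that value. Each of the other banks contributes one decay rate, for a total of at most $k$.

**Step 4: Reading a bank.** At most $q$ blocks end at a given time, and they are consecutive in the list. They therefore occupy at most two consecutive registers. Process the odd-numbered registers in one pass through the layers and the even-numbered registers in a second pass. In each pass, at most one register is needed at any time.

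Start a pass with $y=0$. After each register, add $a^{t_0-t}z(t)$ to $y$ at the times when that register is needed. This is a linear gate of order $J$. After the last register of the pass, $y$ equals (10) for the needed register, or zero if there is none.

Next use $J$ decoding layers. In decoding layer $i=0,\dots,J-1$, we have $\lfloor y\rfloor=d_i$, and the fractional part of $y$ is at most $1/2$. Replace $y$ by $Q(y-\lfloor y\rfloor)$. Add to $o$ the sum of $a_I\chi_I$ over the blocks $I$ in this word that end at time $t$. By (9), that sum is a function of $t$ and $\lfloor y\rfloor$, and its magnitude is at most $q$.

Both operations are gates of order one. Indeed, they extend affinely to each interval $[j-1/10,\ j+6/10]$ with $0\le j<Q/4$, and can be interpolated linearly across the gaps.

**Step 5: Low levels and accumulation.** After the banks, apply further delay layers. When $\pi'(t)=\pi(t-2^r)$ with $1\le r\le r_0$, insert a layer that adds $a_I(-1)^{\pi(t)+\pi'(t)}$ to $o$ whenever a level-$r$ block $I$ ends at $t$.

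The last layer computes $z(t)=z(t-1)+o(t)$. Its terminal value is the desired sum. The number of layers in the program is
$$O\Big(2^{r_0}+(k+1)\Big(\frac{2^{r_1}}{Jq}+J\Big)\Big)=O(\ell_0).$$

**Step 6: Removing time dependence.** We first use ReLU units $(\cdot)_+$. Only finitely many values occur in the program, so we may fix a sufficiently large number $B$. A copy is implemented as $(u+B)_+-B$.

On the arguments that occur, $f_t$ is a constant plus $O(Q)$ multiples of hinges $(u-b)_+$. One hinge, placed at least one unit to the left of all arguments, supplies the initial slope. The constant is a difference of two units with constant preactivations at least one. For a gate of order $g$, all output weights have magnitude at most $2(10Q)^g$.

In every layer above the first, the remaining two coordinates hold the clock $(t,t^2)$. It is generated by the transition block $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ and the bias $(1,1)^\top$, and the corresponding rows of $W_\ell$ are zero. The gate in the second layer does not depend on time, so it needs no clock.

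For every other gate, include the units of all of $f_1,\dots,f_n$. Subtract $B(t-t')^2$ from the preactivation of each unit belonging to $f_{t'}$. This term is affine in the clock and switches the unit off whenever $t\ne t'$.

The model is now time-homogeneous and has width $O(nQ)=O(n^3)$. Every unit in use has a preactivation of magnitude at least $1/10$. The clock adds no decay rate.

**Step 7: Meeting the norm constraints.** Assign a *height* to each lane in each layer as follows.

| Quantity | Height |
|---|---|
| input | $0$ |
| initial counter | $1$ |
| parity, delay and auxiliary lanes | $2$ |
| bank registers | $3$ |
| decoder after $i$ decoding layers | $J+3+i$ |
| output lane | $2J+4$ |
| final accumulator | $2J+5$ |

Copies preserve height, and a gate of order $g$ raises it by at least $g$.

Let $\zeta=c'n^{-5}$ for a small absolute constant $c'$. Store each lane of height $j$ multiplied by $\zeta^{2j}$. Using the homogeneity of ReLU, scale its copy unit by $\zeta^{2j}$ and the gate units that read it by $\zeta^{2j+1}$. Copy weights remain one. Gate units now have lane input weights at most $\zeta$, and output weights of magnitude at most
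$$2(10Q)^g\zeta^{2g-1}\le20Q\zeta.$$

There are $O(n^3)$ gate units in a layer. For small $c'$, Frobenius bounds show that the gate part of $U_\ell$ on the lanes has norm at most one, and the gate part of $W_\ell$ has norm at most $1/n$. Storing the clock multiplied by a large constant makes the clock columns of $U_\ell$ have norm at most one. The copy part of $U_\ell$ also has norm at most one, so $\|U_\ell\|\le3$.

On the six lanes, $A_\ell$ has norm at most one. The gates therefore contribute at most one to $\sum_{j<n}\|A_\ell^jW_\ell\|$. The copies contribute at most two, from lags zero and one. Thus A2 holds with $K=3$.

Finally, multiply the input, the clock and all biases by $\Gamma_0=\zeta^{-2(2J+5)}$. This multiplies every state and preactivation by $\Gamma_0$. The final accumulator returns to its original scale, and every preactivation in use has magnitude at least $1/(10\zeta)\ge1$.

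To supply the amplified input, take $A_1=0$ and let $W_1$ be a coordinate vector. Then insert $O(\log\Gamma_0)=O(Jq)=O(\ell_0)$ copy layers after the first layer, each with gain at most three. The readout is one more copy unit. Large biases keep these added preactivations above one. Assumptions A1–A3 now hold, and the depth is at most $L$ when $c$ is small.

Replace ReLU by its convolution $\sigma$ with the kernel $(1-|u|)_+$. Then $\sigma\in C^2$, $|\sigma'|\le1$ and $|\sigma''|\le1$. Moreover, $\sigma(u)=u_+$ for $|u|\ge1$. The output is therefore unchanged, and A4 holds with $M=1$. □

### A.3 Proof of Theorem 3

*Proof.* **Step 1: Logarithmic depth is always necessary.** We use a Frobenius-norm version of the flip-difference argument of Anonymous (2026). Let $x^{(i)}$ be $x$ with bit $i$ flipped, and set
$$N_\ell=\max_{x,t}\Big(\sum_i\|h_\ell(t;x^{(i)})-h_\ell(t;x)\|^2\Big)^{1/2}.$$
The matrix in A1 has rank at most $m$, so $N_1\le2\sqrt mK$. Equation (1) and the triangle inequality give $N_\ell\le MK^2N_{\ell-1}$. Including the readout,
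$$\sum_S|S|\,\widehat Y(S)^2=\frac14\,\mathbb E\sum_i\big(Y(x^{(i)})-Y(x)\big)^2\le mK^2(MK^2)^{2L}.$$
The target has energy at least $(1+\varepsilon)/2$ on degrees at least $n^{(1-\varepsilon)/2}$. Projecting onto these degrees shows that $\|F-Y\|^2\le\varepsilon$ implies
$$\sqrt mK(MK^2)^L\,n^{-(1-\varepsilon)/4}\ge\sqrt{(1+\varepsilon)/2}-\sqrt\varepsilon>0.$$
Hence $L=\Omega(q)$, whatever the spectrum.

**Step 2: Matching the two bounds.** By Step 1, $p=O(L)$. Theorem 1 gives $\Phi_k(p)\ge(1-\varepsilon)q-O(k+1)$. Dividing by $2k+3$, we obtain
$$\log p\ge\frac{(1-\varepsilon)q}{2k+3}+\frac12\log(k+1)-O(1).$$
Together with Step 1, this proves the lower bound.

Conversely, let $L\ge C'\big(\sqrt{k+1}\,n^{(1-\varepsilon)/(2k+3)}+q\big)$. Then
$$\Phi_k(L)\ge(1-\varepsilon)q+(2k+3)\log C'.$$
For $C'$ large, Theorem 2 gives squared error at most $\varepsilon$. Padding with zero coordinates handles $m>8$. Taking $k=q$ gives depth $O(q)$, which settles the unrestricted case.

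**Step 3: Time scales at logarithmic depth.** Let $q$ be large. For $k=\lceil(1-\varepsilon)q/\log q\rceil$, we have $n^{(1-\varepsilon)/(2k+3)}\le\sqrt q$. Thus $L^*=O(q)$.

Conversely, suppose $k\le q$ and $L^*=O(q)$. Then $n^{(1-\varepsilon)/(2k+3)}=O(q)$, so $k=\Omega(q/\log q)$. The factor $\sqrt{k+1}$ now improves this estimate to
$$n^{(1-\varepsilon)/(2k+3)}=O\big(\sqrt{q\log q}\big).$$
Taking logarithms gives $k\ge(1-\varepsilon-o(1))\,q/\log q$. □
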